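# One Instance in Dimension Three Makes the Batch-Size Condition of MISSO Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

MISSO minimizes a nonconvex finite sum through Monte Carlo approximations of convex majorizing surrogates. Its almost sure convergence theorem requires non-decreasing batch sizes with $\sum_k M_k^{-1/2}<\infty$. We show that this summability condition cannot be weakened. In every dimension $p\ge3$ we construct one instance, with a $C^{p-1}$ objective and bounded i.i.d. linear noise, that is hard for all non-decreasing schedules, including those chosen from the past of the run. Almost surely, the objective values converge if and only if the series is finite, and the same equivalence holds for the vanishing of the gradient. On this instance MISSO needs $\Omega(\epsilon^{-3})$ samples to make the mean squared gradient at a uniformly chosen iterate at most $\epsilon$. The surrogates are smooth and convex, but they are not strongly convex and depend discontinuously on their anchor, as the MISSO assumptions allow. The dimension and the smoothness are optimal in the following sense: under uniformly sub-Gaussian derivative errors, $M_k/\log^3k\to\infty$ suffices when $p\le2$, and also for $C^p$ objectives on polytopes.

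## 1 Introduction

Let $\Theta\subset\mathbb R^p$ be convex and compact. We study the problem

$$\min_{\theta\in\Theta}\ \mathcal L(\theta):=\frac1n\sum_{i=1}^n\mathcal L_i(\theta),\tag{1}$$

whose components are bounded below and need not be convex or smooth.

The MISO method (Mairal, 2015) stores a convex upper bound for each component and refreshes one of them per iteration. MISSO (Karimi, Wai, Moulines & Li, 2022) replaces the bound computed at iteration $k$ by an average of $M_k$ random functions. Its analysis is governed by the series $\sum_kM_k^{-1/2}$: the partial sums enter the finite-time bound, and almost sure convergence is obtained when the series is finite.

For a non-decreasing schedule, finiteness forces $M_k/k^2\to\infty$. This excludes both schedules in the experiments of Karimi et al., $10+k^2$ and $k$. It also excludes the schedule $k^2/n^2$ in their complexity calculation, although that schedule is described there as satisfying the condition.

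There are reasons to expect a weaker condition to suffice. For mini-batch proximal gradient methods, the corresponding error is $\sum_kM_k^{-1}$ (Ghadimi et al., 2016). Monte Carlo EM tolerates slower growth when the stationary values have empty interior (Fort & Moulines, 2003). Liu et al. (2020) allow roughly linear growth by accumulating samples and adding a proximal term. Summable surrogate errors nevertheless remain a hypothesis in recent work on Monte Carlo majorization-minimization (Buser et al., 2026).

The negative results we know concern other mechanisms. Daniilidis & Drusvyatskiy (2019) and Ríos-Zertuche (2020) construct pathological subgradient trajectories. Tian & Royset (2025) and Areces et al. (2026) show that sampled subdifferentials need not converge uniformly. In our example the objective is smooth and the gradient error is constant in $\theta$. Our objective is of the type discovered by Whitney (1935), with an interval of critical values, and we obtain it by adding Cantor sets, as in Grinberg (1985). The new ingredient is a family of convex surrogates that turns unbiased noise of size $\eta$ into an ascent of order $\eta$, without knowing $\eta$.

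Our contributions are as follows.

- For each $p\ge3$ and $n\ge1$, we give one instance on which the mean squared gradient over $K$ iterations has exact order $(1+\mathbb E\sum_{k<K}M_k^{-1/2})/K$. This holds for every non-decreasing schedule, with constants depending on $p$ and $n$ (Theorem 1).
- On that instance, each conclusion of the MISSO convergence theorem holds exactly on the event $\sum_kM_k^{-1/2}<\infty$, up to a null set (Theorem 2).
- Under sub-Gaussian errors, no such instance exists in dimension at most two, or with a $C^p$ objective on a polytope (Theorem 3).

Section 2 describes the method and the instance, and Section 3 states the results. All proofs are in Appendix A.

**Notations.** The norm is Euclidean, $D$ is the diameter of $\Theta$, and $\mathbf e_p$ is the last coordinate vector. The directional derivative is $\mathcal L'(\theta,v)$. We write $\eta_k=M_k^{-1/2}$.

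## 2 Incremental Surrogate Minimization and a Hard Instance

A surrogate $\widehat{\mathcal L}_i(\cdot\,;a)$ is attached to each *anchor* $a\in\Theta$. We keep the numbering of the assumptions of Karimi et al.

**H1.** Each $\widehat{\mathcal L}_i(\cdot\,;a)$ is convex, majorizes $\mathcal L_i$ on $\Theta$, and equals it at $a$.

**H2.** For any anchors $a_1,\dots,a_n$, the gap $\widehat e=\frac1n\sum_i\widehat{\mathcal L}_i(\cdot\,;a_i)-\mathcal L$ is defined near $\Theta$ and differentiable on $\Theta$. It satisfies $\|\nabla\widehat e\|^2\le2L\widehat e$ on $\Theta$, for a constant $L$.

The surrogates are expectations, $\widehat{\mathcal L}_i(\theta;a)=\mathbb E\,r_i(\theta;a,z)$.

**Algorithm 1 (MISSO).** For every $i$, store an average of $M_0$ draws of $r_i(\cdot\,;\theta^{(0)},z)$. Then, for $k=0,1,\dots$:

1. Draw $i_k$ uniformly from $\{1,\dots,n\}$.
2. Replace stored function $i_k$ by an average of $M_k$ new draws of $r_{i_k}(\cdot\,;\theta^{(k)},z)$.
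3. Let $\theta^{(k+1)}$ minimize the average of the stored functions over $\Theta$.

We now define the instance. Fix $p\ge3$. The large constants $H$ and $\Lambda$ depend only on $p$ and are chosen in Appendix A.1.

**The objective.** Put $s=p-\frac12$ and $\rho=2^{-p/s}<\frac12$. Consider the Cantor set

$$\mathcal C=\Big\{(1-\rho)\sum_{j\ge0}\omega_j\rho^j:\ \omega_j\in\{0,1\}\Big\}\subset[0,1],$$

and let $\mathcal C_H=\{0\}\cup(H+\mathcal C)$. For $E\in\{\mathcal C,\mathcal C_H\}$, define $\phi_E=0$ on $E$ and

$$\phi_E(t)=\Big(\frac{(t-x)(y-t)}{y-x}\Big)^{s-1}$$

on each bounded complementary interval $(x,y)$. On the two unbounded intervals, set $\phi_E(t)=\operatorname{dist}(t,E)^{s-1}$. With $f(t)=\int_0^t\phi_{\mathcal C}$, let

$$\mathcal L(\theta)=\sum_{j<p}2^{j-p}f(\theta_j)+\int_H^{|\theta_p|}\phi_{\mathcal C_H},\qquad \Theta=[-1,2]^{p-1}\times[-H-3,H+3].\tag{2}$$

The iterates will stay in the set

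$$\mathcal T=\mathcal C^{p-1}\times\{y:H\le|y|\le H+2\}.$$

For $a\in\mathcal T$, define its *side* $\sigma=\operatorname{sign}(a_p)$, its *height* $t=|a_p|-H$, and

$$d=\operatorname{dist}(t,\mathcal C),\qquad G=\phi_{\mathcal C}(t).$$

Then

$$\mathcal L(a)=\sum_{j<p}2^{j-p}f(a_j)+f(t)\ge0,\qquad\nabla\mathcal L(a)=\sigma G\,\mathbf e_p,\qquad 0\le G\le d\le\min(t,1).\tag{3}$$

Let $\kappa=f(1-\rho)\in(0,1)$. Since $\rho^s=2^{-p}$, self-similarity gives

$$f\Big((1-\rho)\sum_j\omega_j\rho^j\Big)=\kappa\sum_j\omega_j2^{-pj}.$$

The $p$ coordinates in (3) therefore supply the $p$ bits of each digit of a base-$2^p$ expansion. Consequently, *on each side of $\mathcal T$, every number in $[0,2\kappa]$ is the value of a critical point*. Fixing a convention for expansions gives a Borel choice of this point.

**The surrogates.** To $a\in\mathcal T$ attach a *target* $b\in\mathcal T$ on the opposite side:

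- If $\mathcal L(a)<\kappa$, then $b$ is the chosen critical point with $\mathcal L(b)=\mathcal L(a)+\kappa d$.
- If $\mathcal L(a)\ge\kappa$, then $b=-\sigma(H+\frac12)\mathbf e_p$. We call this the *reset target*.

Let $a'=a-\frac12\sigma d\,\mathbf e_p$ and $W=|a'_p-b_p|\ge2H$. Parametrize the triangle with vertices $a,a',b$ by

$$c_{\alpha\beta}=a+\alpha(a'-a)+\beta(b-a'),\qquad0\le\beta\le\alpha\le1.$$

Define

$$\widehat{\mathcal L}(\theta;a)=\mathcal L(a)+\min_{0\le\beta\le\alpha\le1}\Big\{\beta dW+\langle\nabla\mathcal L(a),\theta-c_{\alpha\beta}\rangle+\frac\Lambda2\|\theta-c_{\alpha\beta}\|^2\Big\}.\tag{4}$$

For $a\notin\mathcal T$, use the linearization of $\mathcal L$ at $a$ plus $\frac\Lambda2\|\theta-a\|^2$. The random surrogate is

$$r(\theta;a,z)=\widehat{\mathcal L}(\theta;a)+z(\theta_p-a_p),\qquad z\sim\mathrm{Unif}[-1,1],$$

with independent draws. Finally, take $\mathcal L_1=n\mathcal L$, $r_1=nr$, and $\mathcal L_i=r_i=0$ for $i\ge2$. Start at $\theta^{(0)}=(H+\frac12)\mathbf e_p$. We call this instance $\mathcal I_{p,n}$.

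**Intuition.** The two sides of $\mathcal T$ face each other across a valley, which the surrogate bridges with slope $d$. A sampling error larger than $d$, of the right sign, sends the iterate across and gains $\kappa d$ in objective value. The landing point misses the Cantor set by an amount comparable to that error, so the next bridge is tuned to the current noise level. Once the objective reaches $\kappa$, the next crossing drops the iterate at a nonstationary point, and the ascent starts again.

## 3 Convergence Analysis

The remaining assumptions of Karimi et al. concern the samples.

**H3.** Each $r_i(\cdot\,;a,z)$ is convex and bounded below on $\Theta$.

**H4.** Consider the error of an average of $M$ draws. The expected supremum over $\Theta$ of its absolute value is $O(M^{-1/2})$, uniformly in $i$ and $a$. The same holds for the square of its derivative in the unit direction of $\theta-a$.

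For our positive result we use a tail bound covering all directions.

**H5.** The Lipschitz constant $\varepsilon$ of this error on $\Theta$ satisfies $\mathbb P(\varepsilon>x)\le2\exp(-Mx^2/C_0)$ for all $x>0$, uniformly in $i,a,M$ and conditionally on the past.

**Proposition 1.** *For $p\ge3$ and $n\ge1$, the instance $\mathcal I_{p,n}$ satisfies H1–H5. Its objective is $C^{p-1}$, and each $\widehat{\mathcal L}(\cdot\,;a)$ has a $\Lambda$-Lipschitz gradient.*

**Stationarity measure and schedules.** We use the measure of Karimi et al.,

$$g_-(a)=\max\Big\{0,\ \sup_{\theta\in\Theta\setminus\{a\}}\frac{-\mathcal L'(a,\theta-a)}{\|\theta-a\|}\Big\}.$$

It equals $\|\nabla\mathcal L(a)\|$ at interior points of differentiability.

Let $\mathcal F_k$ be the history just before $i_k$ is drawn. A schedule of positive integers is *admissible* if it is non-decreasing, $M_0$ is fixed, and $M_k$ is $\mathcal F_k$-measurable. This includes rules that enlarge the next batch after inspecting the run, in the spirit of Booth & Hobert (1999).

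**Theorem 1.** *Let $p\ge3$ and $n\ge1$. There are constants $c,C>0$, depending only on $p$ and $n$, with the following property. Run MISSO on $\mathcal I_{p,n}$ with any admissible schedule. For $K_{\max}\ge1$, let $K$ be independent and uniform on $\{0,\dots,K_{\max}-1\}$, and put $\overline M=\mathbb E\sum_{k<K_{\max}}M_k^{-1/2}$. Then*

$$c\,\frac{1+\overline M}{K_{\max}}\le\mathbb E\big[g_-(\theta^{(K)})^2\big]\le C\,\frac{1+\overline M}{K_{\max}}.$$

**Sample complexity.** Karimi et al. state a sample bound of order $\epsilon^{-3}$ for the criterion $\mathbb E[g_-(\theta^{(K)})^2]\le\epsilon$. On our instance this criterion forces $K_{\max}\ge c/\epsilon$ and $\overline M/K_{\max}\le\epsilon/c$. Jensen's inequality then gives

$$\mathbb E\sum_{k<K_{\max}}M_k\ \ge\ K_{\max}\big(\overline M/K_{\max}\big)^{-2}\ \ge\ c^3\epsilon^{-3}.$$

No admissible schedule improves the exponent, and the instance does not depend on $\epsilon$.

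The same instance settles the asymptotic question.

**Theorem 2.** *Let $p\ge3$ and $n\ge1$. Run MISSO on $\mathcal I_{p,n}$ with any admissible schedule. Almost surely:*

1. *If $\sum_kM_k^{-1/2}<\infty$, then $g_-(\theta^{(k)})\to0$ and $\mathcal L(\theta^{(k)})$ converges.*
2. *If $\sum_kM_k^{-1/2}=\infty$, then $\limsup_kg_-(\theta^{(k)})>0$ and $\mathcal L(\theta^{(k)})$ does not converge.*

For example, with $M_k=10+k^2$ the gradient errors are almost surely $O(\sqrt{\log k}/k)$ uniformly on $\Theta$, yet the run has a nonstationary cluster point.

Our last result shows that the dimension cannot be lowered and that $C^{p-1}$ cannot be replaced by $C^p$.

**Theorem 3.** *Assume H1, H2 and H5, and that the minimizers in Algorithm 1 exist. Let $(M_k)$ be deterministic with $M_k/\log^3k\to\infty$. Suppose that either*

1. *$p\le2$, or*
2. *$\Theta$ is a polytope and $\mathcal L$ is $C^p$ on a neighborhood of $\Theta$.*

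*Then, almost surely, $g_-(\theta^{(k)})\to0$ and $\mathcal L(\theta^{(k)})$ converges to a finite limit.*

The first case allows nonsmooth objectives and arbitrary convex compact constraints. The proof adapts the argument that an approximate descent method cannot repeatedly climb through noncritical values (Fort & Moulines, 2003; Davis et al., 2020). It combines this with a planar Sard lemma of the kind underlying Bates (1993) and Pavlica & Zajíček (2006).

## 4 Conclusion

Under the assumptions of MISSO, the summability condition and the sample exponent three are both sharp, and one three-dimensional instance shows this for all non-decreasing schedules. In the plane, polylogarithmic batches suffice under sub-Gaussian errors.

The lower bounds concern MISSO itself. Theorem 1 concerns the mean-square criterion and does not identify the dependence on $n$. We do not claim that the experiments of Karimi et al. fail to converge. Our surrogates are only Borel in the anchor, and we leave open whether the same example can be made jointly continuous.

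## References

- Areces, Duchi & Sommers (2026). Finding a stationary point of a stochastic convex problem. arXiv:2607.06883.
- Bates (1993). Toward a precise smoothness hypothesis in Sard's theorem. *Proc. AMS*.
- Booth & Hobert (1999). Maximizing generalized linear mixed model likelihoods with an automated Monte Carlo EM algorithm. *JRSS B*.
- Buser, Chung, Díaz & Saibaba (2026). A majorization-minimization with Monte Carlo approach for hyperparameter estimation. arXiv:2605.13620.
- Daniilidis & Drusvyatskiy (2019). Pathological subgradient dynamics. arXiv:1910.13604.
- Davis, Drusvyatskiy, Kakade & Lee (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*
- Fort & Moulines (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.*
- Ghadimi, Lan & Zhang (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*
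- Grinberg (1985). On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly*.
- Karimi, Wai, Moulines & Li (2022). MISSO: Minimization by incremental stochastic surrogate optimization for large scale nonconvex and nonsmooth problems. A version appeared at *ALT*.
- Liu, Cui & Pang (2020). Solving nonsmooth nonconvex compound stochastic programs with applications to risk measure minimization. arXiv:2004.14342.
- Mairal (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*
- Morse (1939). The behavior of a function on its critical set. *Ann. Math.*
- Pavlica & Zajíček (2006). Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. *Indiana Univ. Math. J.*
- Ríos-Zertuche (2020). Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699.
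- Tian & Royset (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.
- Whitney (1935). A function not constant on a connected set of critical points. *Duke Math. J.*

## A Proofs of the Theoretical Results

### A.1 Proof of Proposition 1

**Regularity.** Write $d_E=\operatorname{dist}(\cdot,E)$. On a bounded complementary interval $(x,y)$, the quadratic $Q(t)=(t-x)(y-t)/(y-x)$ satisfies $d_E/2\le Q\le d_E$, $|Q'|\le1$ and $|Q''|\le1/d_E$. Hence, off $E$,

$$(d_E/2)^{s-1}\le\phi_E\le d_E^{s-1},\qquad|\phi_E^{(j)}|\le C_p\,d_E^{s-1-j}\quad(1\le j\le p-2).\tag{5}$$

The exponent $s-1-j$ exceeds $1$ for $j<p-2$ and equals $\frac12$ for $j=p-2$. By induction, $\phi_E$ is $C^{p-2}$, and these derivatives vanish on $E$. Since $0\in\mathcal C_H$, the absolute value in (2) creates no singularity. Thus $\mathcal L$ is $C^{p-1}$.

Let $B$ be a Lipschitz constant of $\nabla\mathcal L$ on the closed unit neighborhood $\Theta_1$ of $\Theta$.

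**Porosity.** Every compact interval $I$ contains an open interval of length $\rho(1-2\rho)|I|/3$ disjoint from $\mathcal C$. This is clear if $|I|\ge3$ or if the middle third of $I$ misses $\mathcal C$. Otherwise, take the least $j$ with $\rho^j\le|I|/3$. Then $I$ contains a generation-$j$ interval of $\mathcal C$, whose central gap is long enough.

Translating $\mathcal C$ and adding one point costs at most a factor of two. Put $\nu=\rho(1-2\rho)/12$, which does not depend on $H$. For both choices of $E$ and every $I$,

$$m:=\max_Id_E\ge\nu|I|,\quad\text{and}\quad d_E\ge m/2\text{ on a subinterval of $I$ of length }\nu|I|/2.\tag{6}$$

We fix $H=2/\nu$.

**A cone of descent.** Let $a\in\mathcal T$. Suppose that $x_p$ lies between $0$ and $a_p$, and that $|x_j-a_j|\le v/(2H)$ for $j<p$, where $v=|x_p-a_p|$. We claim that

$$\mathcal L(x)+\mu\|\nabla\mathcal L(x)-\nabla\mathcal L(a)\|^2\le\mathcal L(a)\tag{7}$$

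for a constant $\mu>0$ depending only on $p$.

Apply (6) to $I=[|x_p|,|a_p|]$ and $E=\mathcal C_H$. By (5), the last term of (2) decreases from $a$ to $x$ by at least

$$(\nu v/2)(m/4)^{s-1}=2\nu4^{-s}vm^{s-1}.$$

Since $a_j\in\mathcal C$ for $j<p$, the other terms increase by at most $(v/2H)^s\le\nu4^{-s}vm^{s-1}$ in total. Therefore

$$\mathcal L(a)-\mathcal L(x)\ge\nu4^{-s}vm^{s-1}.$$

By (5) and $v\le m/\nu$, every coordinate of the gradient changes by $O(vm^{s-2})$. The squared norm of the change is thus $O(vm^{2s-3})$. This is $O(vm^{s-1})$ because $m\le H+2$ and $s>2$, which proves (7).

**Choice of $\Lambda$.** Let $\xi$ be the mean of $M$ independent uniform variables on $[-1,1]$. The density of $\sqrt M\xi$ is symmetric and unimodal. On $[-\frac12,\frac12]$ it is therefore at least

$$c_0:=\inf_M2\,\mathbb P\big(\tfrac12\le\sqrt M\xi\le1\big).$$

Each term is positive, and so is their limit by the central limit theorem. Hence $0<c_0\le1$. Put $q=c_0\nu/4$ and $\gamma=(\frac12-\rho)/2$, and choose

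$$\Lambda=B+\max\Big\{4,\ s,\ \frac1\mu,\ \frac2\gamma,\ \frac{64}q,\ \frac4{\kappa-f(1/2)}\Big\}.\tag{8}$$

**H1.** We prove majorization on all of $\Theta_1$. Anchors outside $\mathcal T$ are covered by $\Lambda\ge B$, so let $a\in\mathcal T$.

Function (4) is an affine function plus the Moreau envelope of a closed convex function whose domain is the triangle. It is therefore convex, with $\Lambda$-Lipschitz gradient. Taking $\alpha=\beta=0$ shows that $\widehat{\mathcal L}(a;a)\le\mathcal L(a)$.

Fix $x=c_{\alpha\beta}$. Smoothness at $x$ and Young's inequality give, for $\theta\in\Theta_1$,

$$\mathcal L(\theta)\le\mathcal L(x)+\frac{\|\nabla\mathcal L(x)-\nabla\mathcal L(a)\|^2}{2(\Lambda-B)}+\langle\nabla\mathcal L(a),\theta-x\rangle+\frac\Lambda2\|\theta-x\|^2.$$

It remains to show that

$$\mathcal L(x)+\frac{\|\nabla\mathcal L(x)-\nabla\mathcal L(a)\|^2}{2(\Lambda-B)}\le\mathcal L(a)+\beta dW.\tag{9}$$

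If $\sigma x_p\ge0$, then $|x_j-a_j|\le\beta$ for $j<p$, while $|x_p-a_p|\ge2H\beta$. So (7) implies (9).

If $\sigma x_p<0$, then $\beta W\ge|a'_p|\ge H$. Also $|x_j-b_j|\le1-\beta$ for $j<p$, while $|x_p-b_p|\ge2H(1-\beta)$. Applying (7) at $b$ bounds the left side of (9) by

$$\mathcal L(b)+\frac{\|\nabla\mathcal L(b)-\nabla\mathcal L(a)\|^2}{\Lambda-B}.$$

For a critical target, this is at most $\mathcal L(a)+\kappa d+G^2\le\mathcal L(a)+Hd$. For the reset target, it is at most $f(\frac12)+4/(\Lambda-B)\le\kappa\le\mathcal L(a)$. This proves (9).

**H2.** The gap is $\widehat e=\widehat{\mathcal L}(\cdot\,;a)-\mathcal L$, where $a$ is the anchor of the first component. It is nonnegative on $\Theta_1$, has a $(\Lambda+B)$-Lipschitz gradient there, and vanishes at $a$.

Put $L=(\Lambda+B)D$. Since $\nabla\widehat e(a)=0$, we have $\|\nabla\widehat e\|\le L$ on $\Theta$. For $\theta\in\Theta$, the point $\theta-\nabla\widehat e(\theta)/L$ therefore lies in $\Theta_1$. Evaluating $\widehat e$ there gives $0\le\widehat e(\theta)-\|\nabla\widehat e(\theta)\|^2/(2L)$.

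**H3–H5.** The random surrogates are convex and continuous in $\theta$. The only sampling error is $n\xi(\theta_p-a_p)$. H4 follows from $\mathbb E\xi^2\le1/M$, and H5 from Hoeffding's inequality. $\square$

### A.2 Proof of Theorem 1

**One step.** Let $a\in\mathcal T$, let $\xi\in[-1,1]$ be the batch mean, and put $\zeta=\sigma\xi$. With $w=\theta-c_{\alpha\beta}$, minimizing the sampled surrogate over $\mathbb R^p$ amounts to minimizing

$$-\tfrac12\alpha\zeta d+\beta W(d-\zeta)+\sigma(G+\zeta)w_p+\tfrac\Lambda2\|w\|^2.$$

Almost surely $\zeta\notin\{0,d\}$. The minimizer $a^+$ is then unique, and equals the vertex below minus $\sigma(G+\zeta)\mathbf e_p/\Lambda$.

| Move | Condition | Vertex | New height $t^+$ |
|---|---|---|---|
| stay | $\zeta<0$ | $a$ | $t-(G+\zeta)/\Lambda$ |
| slide | $0<\zeta<d$ | $a'$ | $t-d/2-(G+\zeta)/\Lambda$ |
| jump | $\zeta>d$ | $b$ | $t(b)+(G+\zeta)/\Lambda$ |

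In a stay or slide, $G\le d$ and $\Lambda\ge4$ imply

$$t^+\ge t-d\ge0.\tag{10}$$

The bound $t^+\le2$ needs checking only for a stay with $t>1$. There $d=t-1$, and

$$t^+\le t+(1-d^{s-1})/\Lambda\le t+1-d=2.$$

Thus $a^+\in\mathcal T\subset\operatorname{int}\Theta$, so $a^+$ is also the constrained minimizer.

Call a jump to the reset target a *reset*. It lands at a height in $[\frac12,\frac12+\gamma]$, at distance at least $\gamma$ from $\mathcal C$. At a reset, therefore,

$$\mathcal L(a)\ge\kappa>f(\tfrac12+\gamma)\ge\mathcal L(a^+),\qquad g_-(a^+)\ge G_*:=(\gamma/2)^{s-1}.\tag{11}$$

Also $g_-(\theta^{(0)})\ge G_*$.

Call iteration $k$ *active* if $k=0$ or $i_k=1$. An active iteration performs the step above from $\theta^{(k)}$, with batch mean $\xi_k$. At any other iteration the stored functions and the iterate are unchanged, and we set $\xi_k=0$. Let $R_k$ be the indicator of a reset at iteration $k$, and put $G_k=g_-(\theta^{(k)})$.

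The following lemma, proved in Appendix A.5, shows that the noise forces resets.

**Lemma 1.** *There are constants $c_1,C_1>0$, depending only on $p$ and $n$, and an adapted process with $|\Phi_k|\le C_1$, such that for $k\ge1$,*

$$\mathbb E[\Phi_{k+1}-\Phi_k+C_1R_k\mid\mathcal F_k]\ge c_1\eta_k.\tag{12}$$

**Lower bound.** Let $N=\sum_{k=1}^{K_{\max}-2}R_k$. Summing (12) gives $c_1(\overline M-2)\le C_1(2+\mathbb EN)$. Hence $1+\overline M=O(1+\mathbb EN)$. By (11),

$$\sum_{k<K_{\max}}G_k^2\ge G_*^2(1+N).$$

Taking expectations and dividing by $K_{\max}$ proves the lower bound.

**Upper bound.** At an active iteration, optimality gives

$$0\le\widehat{\mathcal L}(\theta^{(k+1)};\theta^{(k)})-\mathcal L(\theta^{(k+1)})\le\mathcal L(\theta^{(k)})-\mathcal L(\theta^{(k+1)})+D|\xi_k|.\tag{13}$$

It also gives $\nabla\widehat{\mathcal L}(\theta^{(k+1)};\theta^{(k)})=-\xi_k\mathbf e_p$. By H2, $G_{k+1}^2$ is at most $2\xi_k^2$ plus $4L$ times the right side of (13). Telescoping yields

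$$\sum_{k<K_{\max},\ k\text{ active}}G_{k+1}^2\le C_2\Big(1+\sum_{k<K_{\max}}|\xi_k|\Big).\tag{14}$$

The iterate is constant between active iterations, so the left side dominates $\sum_{1\le k<K_{\max}}G_k^2\mathbf 1\{i_k=1\}$. The expectation of this last sum is $\frac1n\sum_{1\le k<K_{\max}}\mathbb EG_k^2$. Since $G_0\le1$ and $\mathbb E|\xi_k|\le\mathbb E\eta_k$, the upper bound follows. $\square$

### A.3 Proof of Theorem 2

For $k\ge1$ we have $\mathbb E[|\xi_k|\mid\mathcal F_k]\le\eta_k$. Hence $\sum_k|\xi_k|<\infty$ almost surely on the event $\sum_k\eta_k<\infty$. On that event, (14) gives $G_k\to0$. By (13), the sequence $\mathcal L(\theta^{(k)})-D\sum_{j<k}|\xi_j|$ is non-increasing and bounded below, so $\mathcal L(\theta^{(k)})$ converges.

For the converse, fix an integer $N\ge1$. Let $J_k$ indicate that fewer than $N$ resets occurred before iteration $k$. It is $\mathcal F_k$-measurable and non-increasing in $k$. Multiplying (12) by $J_k$ and summing gives

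$$c_1\mathbb E\sum_{k\ge1}J_k\eta_k\le C_1(2+N).$$

Thus $\sum_k\eta_k<\infty$ almost surely on the event that fewer than $N$ resets ever occur. Taking the union over $N$, divergence of the series implies infinitely many resets. Both assertions of part 2 now follow from (11). $\square$

### A.4 Proof of Theorem 3

We use the following lemma, proved in Appendix A.6.

**Lemma 2.** *Let $X\subset\mathbb R^2$ be compact. If $\psi:X\to\mathbb R$ satisfies $|\psi(x)-\psi(y)|\le C\|x-y\|^2$ for all $x,y\in X$, then $\psi(X)$ has measure zero.*

For $k\ge1$, let $\widehat{\mathcal L}^{(k)}$ be the average of the exact surrogates at the anchors stored when $\theta^{(k)}$ is computed. Put

$$V_k=\widehat{\mathcal L}^{(k)}(\theta^{(k)}),\qquad e_k=V_k-\mathcal L(\theta^{(k)})\ge0.$$

Let $\bar\varepsilon_k$ be the Lipschitz constant of the average stored error.

**Two almost sure events.** By H5 and the Borel–Cantelli lemma, the error drawn at iteration $k$ has Lipschitz constant $O(\sqrt{\log k/M_k})=o(1/\log k)$. For all large $k$, every index is refreshed between iterations $k/2$ and $k-1$. Hence $\bar\varepsilon_k\log k\to0$.

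Call $k$ a *hit* if $i_k$ is the first index whose stored exact surrogate has the largest gap at $\theta^{(k)}$. A hit has conditional probability $1/n$. By Borel–Cantelli again, for all large $k$ the *window* of $\lceil2n\log k\rceil$ iterations starting at $k$ contains a hit. We work on these two events.

**Two inequalities.** Optimality of $\theta^{(k)}$ gives

$$\widehat{\mathcal L}^{(k)}(y)\ge V_k-\bar\varepsilon_k\|y-\theta^{(k)}\|\qquad(y\in\Theta).$$

Use this at time $k+1$ with $y=\theta^{(k)}$. By H1,

$$V_{k+1}\le V_k-\frac{e_k}n\mathbf 1\{k\text{ is a hit}\}+D\bar\varepsilon_{k+1}.\tag{15}$$

By H2, the square root of every gap function is $\sqrt{L/2}$-Lipschitz on $\Theta$. Subtracting the gap from the optimality inequality therefore gives

$$\mathcal L(y)\ge\mathcal L(\theta^{(k)})-\big(\bar\varepsilon_k+\sqrt{2Le_k}\big)\|y-\theta^{(k)}\|-\frac L2\|y-\theta^{(k)}\|^2.\tag{16}$$

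Taking all anchors equal shows that each component gap is at most $nLD^2/2$. The optimality inequality at a fixed $y$ then bounds $V_k$ above. It is bounded below by $\inf_\Theta\mathcal L$.

**Limits with vanishing gap have a null set of values.** Let $Z$ be the compact set of pairs $(x,v)$ such that $(x,v,0)$ is a cluster point of $(\theta^{(k)},V_k,e_k)$. Let $Y$ be its projection on the second coordinate.

Taking $y$ to be another iterate in (16) and passing to limits gives

$$|v-v'|\le\tfrac L2\|x-x'\|^2\qquad\text{for }(x,v),(x',v')\in Z.$$

If $p\le2$, Lemma 2 shows that $Y$ is null.

In the second case of the theorem, continuity gives $v=\mathcal L(x)$. By (16), $x$ is critical for the restriction of $\mathcal L$ to the relatively open face containing $x$. A $C^p$ real function of at most $p$ variables has a null set of critical values (Morse, 1939). There are finitely many faces, so $Y$ is again null.

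**Convergence of $V_k$.** Suppose that $\liminf V_k<\limsup V_k$, and choose $v\notin Y$ strictly between them. For some $\delta>0$, the interval $I=[v-\delta,v+\delta]$ also lies strictly between them, and $e_k\ge\delta$ whenever $k$ is large and $V_k\in I$.

There are arbitrarily late times $k<k'$ with $V_k<v-\delta$, $V_{k'}>v+\delta$, and $V_j\in I$ for $k<j<k'$. Divide iterations $k+1,\dots,k'-1$ into consecutive windows. By (15), each complete window changes $V$ by at most $-\delta/n+o(1)<0$. Iteration $k$ and the final incomplete window add at most $o(1)$. This contradicts $V_{k'}-V_k>2\delta$.

**Conclusion.** Since $V_k$ converges, (15) shows that $e_k\to0$ along hits. For each rational $\delta>0$, the conditional Borel–Cantelli lemma shows that, almost surely, if $e_k\ge\delta$ infinitely often then infinitely many of those times are hits. Hence $e_k\to0$.

Thus $\mathcal L(\theta^{(k)})=V_k-e_k$ converges. Finally, (16) gives $g_-(\theta^{(k)})\le\bar\varepsilon_k+\sqrt{2Le_k}\to0$. $\square$

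### A.5 Proof of Lemma 1

For $a\in\mathcal T$, let $\underline t=\max(\mathcal C\cap[0,t])$, and define

$$u=t-\underline t\in[0,1],\qquad\ell=\sum_{j<p}2^{j-p}f(a_j)+f(\underline t)\in[0,2\kappa].$$

Here $\ell\le\mathcal L(a)$ is the value of the nearest critical point directly downhill from $a$, and $u$ is the distance to it.

Condition on $\mathcal F_k$ and on iteration $k$ being active. Drop the index $k$ and mark new values with a plus sign.

By (10), a stay or slide never passes below $\underline t$, so it cannot decrease $\ell$. A jump to a critical target overshoots it uphill by at most $2\zeta/\Lambda$. It therefore gives $\ell^+\ge\ell+\kappa d$ and $u^+\le2\zeta/\Lambda$. Using the ranges of $\ell$ and $u$ at a reset, we obtain in every case

$$\ell^+-\ell\ge\kappa d\,\mathbf 1\{\zeta>d\}-3\kappa R,$$

$$u^+-u\le-\frac d2\mathbf 1\{0<\zeta<d\}+\frac{2|\zeta|}\Lambda+R.$$

Set

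$$A=\frac{2\Lambda}{c_0\nu}\ge1,\qquad\Psi=\frac A\kappa\ell-2u,\qquad\chi(d,\eta)=\min\Big\{\frac{Ac_0d}4,\ \frac\eta8\Big\}.$$

The two inequalities above give

$$\Psi^+-\Psi+(3A+2)R\ge Ad\,\mathbf 1\{\zeta>d\}+d\,\mathbf 1\{0<\zeta<d\}-4|\zeta|/\Lambda.$$

If $d\le\eta/4$, then $\mathbb P(\zeta>d)\ge c_0/4$. If $d>\eta/4$, the first two terms have total expectation at least $d/2>\eta/8$. Since $\mathbb E|\zeta|\le\eta$, in either case

$$\mathbb E[\Psi^+-\Psi+(3A+2)R]\ge\chi(d,\eta)-4\eta/\Lambda.\tag{17}$$

Next we show that the noise keeps $d$ from being too small. As $\zeta$ ranges over $[-\eta/2,0)$, the move is a stay, and $t^+$ ranges affinely over an interval of length $\eta/(2\Lambda)$. By (6), $d^+\ge\nu\eta/(4\Lambda)$ on a fraction at least $\nu/2$ of that interval. This event has probability at least $c_0\nu/4=q$, and on it $\chi(d^+,\eta)=\eta/8$. Hence

$$\mathbb E\chi(d^+,\eta)\ge q\eta/8.\tag{18}$$

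Define

$$\Phi_k=\Psi_k+\chi(d_k,\eta_k)-\eta_k.$$

The map $\eta\mapsto\chi(d,\eta)-\eta$ is non-increasing, and $\eta_{k+1}\le\eta_k$. However the next batch size is chosen, we therefore have

$$\Phi_{k+1}-\Phi_k\ge\Psi_{k+1}-\Psi_k+\chi(d_{k+1},\eta_k)-\chi(d_k,\eta_k).$$

Take $C_1=3A+3$, which bounds $|\Phi_k|$. By (17), (18) and (8), the conditional expectation of $\Phi_{k+1}-\Phi_k+C_1R_k$ at an active iteration is at least

$$q\eta_k/8-4\eta_k/\Lambda\ge q\eta_k/16.$$

At an inactive iteration this quantity is nonnegative. An iteration $k\ge1$ is active with conditional probability $1/n$, so (12) holds with $c_1=q/(16n)$. $\square$

### A.6 Proof of Lemma 2

The part of $X$ in a disc of radius $r$ has an image of diameter at most $4Cr^2$. Hence null subsets of $X$ have null images. By the Lebesgue density theorem, it suffices to treat the set $X'$ of density points of $X$.

Fix an integer $N\ge1$. Each $x\in X'$ has a radius $r_x\in(0,1]$ with the following property: whenever $y\in X$ and $\|y-x\|\le5r_x$, every point of the segment $[x,y]$ is within $\|y-x\|/N$ of $X$. Then $x$ and $y$ are joined by a chain of $N$ steps in $X$, each of length at most $3\|y-x\|/N$. Consequently,

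$$|\psi(y)-\psi(x)|\le9C\|y-x\|^2/N.$$

The Vitali covering lemma provides disjoint discs with centers $x_j\in X'$ and radii $r_{x_j}$ whose fivefold enlargements cover $X'$. These discs lie in the unit neighborhood of $X$, so $\sum_jr_{x_j}^2$ is bounded independently of $N$. The outer measure of $\psi(X')$ is thus at most

$$\frac{450C}N\sum_jr_{x_j}^2=O(1/N).$$

Letting $N\to\infty$ completes the proof. $\square$
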